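# On the Oracle Complexity of Nikaido-Isoda Descent for Generalized Nash Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panicucci, Pappalardo and Passacantando compute normalized equilibria of jointly convex games by a derivative-free descent method, under an inequality imposed only along regularized best responses. We ask whether any method can exploit this inequality better than theirs. Suppose that the feasible set has diameter $D$ and that the players' own gradients are $L$-Lipschitz and bounded by $LD$, and put $\kappa=LD^2/\varepsilon$. We prove that their method, with geometrically decreasing regularization, reaches Nikaido-Isoda gap $\varepsilon$ within $O(\kappa^2\ln\kappa)$ oracle calls. In high dimension, every deterministic method needs $\Omega(\kappa^2/\ln^4\kappa)$ calls in the worst case, even if it sees derivatives of all orders. The hard games have two players and a shared equality constraint. In contrast, a randomized relaxation method reaches expected gap $\varepsilon$ within $O(\kappa^{5/3}\ln\kappa)$ calls.

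**Keywords.** Generalized Nash equilibrium problem, Nikaido-Isoda function, oracle complexity, randomized method.

**AMS Subject classification.** 90C60 - 90C33 - 91A10.

## 1 Introduction

We study how much information is needed to solve a jointly convex generalized Nash equilibrium problem. Player $i\in\{1,\dots,N\}$ controls the block $x_i$ of $x=(x_i,x_{-i})\in\mathbb R^n$ and minimizes a continuously differentiable function $\theta_i:\mathbb R^n\to\mathbb R$ which is convex in $x_i$. The players share a compact convex feasible set $X$ of diameter $D>0$. The Nikaido-Isoda function
$$\Psi(x,y)=\sum_{i=1}^N[\theta_i(x_i,x_{-i})-\theta_i(y_i,x_{-i})]$$
gives rise to the gap functions
$$\psi(x)=\max_{y\in X}\Psi(x,y),\qquad \psi_\alpha(x)=\max_{y\in X}\Big[\Psi(x,y)-\frac\alpha2\|y-x\|^2\Big],\quad\alpha>0.\tag{1}$$
The second maximum is attained at a single point $y^\alpha(x)$, the regularized best response. Both functions are nonnegative on $X$, their zeros in $X$ are the normalized Nash equilibria (NNE), and $\psi_\alpha$ is continuously differentiable [9].

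Panicucci, Pappalardo and Passacantando [17], developing an idea of [21], search along $y^\alpha(x)-x$ and reduce $\alpha$ when this direction is poor. They prove convergence, without a rate, under their condition (5), which is equivalent to
$$\Psi(x,y)+\langle\nabla_x\Psi(x,y),y-x\rangle\le0\qquad\text{for } y=y^\alpha(x),\ \text{all } x\in X\text{ and all }\alpha>0.\tag{2}$$
Later work on equilibrium problems imposes this inequality on all pairs $(x,y)$ and treats it as a form of monotonicity [2, 3]. Condition (2) tests only one curve of points $y$ for each $x$.

Monotone games can now be solved quickly. If $F=(\nabla_{x_i}\theta_i)_i$ is monotone and Lipschitz, accelerated extragradient methods bring the distance from $-F(x)$ to the normal cone of $X$ at $x$ down to $O(1/k)$ in $k$ steps [4, 20]. Since $\psi(x)$ is at most $D$ times this distance, $O(1/\varepsilon)$ steps give $\psi\le\varepsilon$. Recent methods built on regularized best responses also rely on monotonicity or stronger conditions [15]. It is natural to ask whether the method of [17] can be accelerated under (2) alone.

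We show that the answer depends on whether randomness is allowed. Under (2) and the Lipschitz assumption (3) below, with $\kappa=LD^2/\varepsilon$, we obtain the following dimension-free bounds.

| Method | Calls needed for gap $\varepsilon$ | Result |
|---|---|---|
| descent method of [17] | $O(\kappa^2\ln\kappa)$ | Theorem 3.1 |
| any deterministic method, worst case | $\Omega(\kappa^2/\ln^4\kappa)$ | Theorem 4.1 |
| randomized relaxation, expected gap | $O(\kappa^{5/3}\ln\kappa)$ | Theorem 5.1 |

Thus the method of [17] is optimal among deterministic methods for this class, up to logarithms, while randomization improves the exponent.

The lower bound is the main result. The $\varepsilon^{-2}$ bound for smooth nonconvex minimization [5] holds also for randomized methods, so by Theorem 5.1 its mechanism cannot operate here. Randomization is known to help in solving initial value problems [8], and our randomized step comes from that field [14, 18]. Those lower bounds, however, concern a prescribed trajectory, which an equilibrium method need not follow. The closest separations that we know concern Goldstein stationary points of nonsmooth functions, where deterministic methods have no dimension-free bound at all [12, 13, 19]. Here both complexities are dimension-free and polynomial, with different exponents.

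Section 2 fixes the assumptions and presents a family of games satisfying them. Section 3 analyzes the method of [17], Section 4 proves the lower bound, and Section 5 treats the randomized method.

## 2 Main assumptions

Besides (2), we assume that the map $\nabla_y\Psi(x,y)=-(\nabla_{x_i}\theta_i(y_i,x_{-i}))_i$ satisfies, on $X\times X$,
$$\|\nabla_y\Psi(x,y)-\nabla_y\Psi(x',y')\|\le L(\|x-x'\|+\|y-y'\|),\qquad\|\nabla_y\Psi(x,y)\|\le LD.\tag{3}$$
The second bound can always be arranged by enlarging $L$. Throughout, $\kappa=LD^2/\varepsilon\ge2$.

A method knows $X$, $L$ and $\varepsilon$, and learns about the game through *calls* at points $x\in X$. A call returns the functions $\theta_i(\cdot,x_{-i})$, together with all existing partial derivatives of $\theta_i$, of any order and in all variables, at all points $(y_i,x_{-i})$. The output of the method counts as its last call. Our upper bounds use only $y^\alpha(x)$ and $\psi_\alpha(x)$, for one $\alpha$ per call.

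**Lemma 2.1.** *Assume (2) and (3), let $0<\alpha\le L$, and put $d^\alpha(x)=y^\alpha(x)-x$. Then, on $X$:*

*(a) $\langle\nabla\psi_\alpha,d^\alpha\rangle\le-\psi_\alpha+\frac\alpha2\|d^\alpha\|^2$;*

*(b) $y^\alpha$, $d^\alpha$ and $\psi_\alpha$ are Lipschitz with constants $2L/\alpha$, $3L/\alpha$ and $3LD$, respectively;*

*(c) $\psi_\alpha\le\psi\le\min\{LD^2,\psi_\alpha+\alpha D^2/2\}$, and $\alpha\psi_\alpha(x)$ is nondecreasing in $\alpha$.*

**Proof.** Part (a) is [17, Theorem 3.1].

The regularized objective in (1) is $\alpha$-strongly concave in $y$, and its $y$-gradient is $(L+\alpha)$-Lipschitz in $x$. This gives the first two constants in (b). Next,
$$\Psi(x,y)-\Psi(x',y)=[\Psi(x,y)-\Psi(x,x')]-[\Psi(x',y)-\Psi(x',x')]+\Psi(x,x'),$$
which by (3) is at most $2LD\|x-x'\|$ in absolute value. The regularizing term adds at most $LD\|x-x'\|$.

The inequalities in (c) follow from (1) and (3). Finally, for $s\in(0,1]$, testing with $y=x+sd^\alpha(x)$ and using concavity gives $\psi_{\alpha/s}(x)\ge s\psi_\alpha(x)$. □

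The following example turns a vector field with a Lyapunov function into a game satisfying (2).

**Example 2.1.** Let $K\subset\mathbb R^\nu$ be compact and convex, and let $0<T\le\operatorname{diam}K$. Let $H:\mathbb R^\nu\to[0,\infty)$ and $u:\mathbb R^\nu\to\mathbb R^\nu$ be continuously differentiable, with $\|u\|\le1$. Suppose that, at every $\xi\in K$ with $H(\xi)>0$,
$$\|u\|=1\text{ near }\xi,\qquad\xi+Tu(\xi)\in K,\qquad\langle\nabla H(\xi),u(\xi)\rangle\le-H(\xi)/T.\tag{4}$$
Consider the two-player game with $X=\{(\xi,\xi):\xi\in K\}$ and
$$\theta_1(x_1,x_2)=H(x_2)\Big[\frac{\|x_1-x_2\|^2}{2T}-\langle u(x_2),x_1-x_2\rangle\Big],\qquad\theta_2=0.$$
For $x=(\xi,\xi)$ and $y=(\zeta,\zeta)$ we have
$$\Psi(x,y)=H(\xi)\Big[\langle u(\xi),\zeta-\xi\rangle-\frac{\|\zeta-\xi\|^2}{2T}\Big].$$
Hence $\psi(x)=TH(\xi)/2$, and $y^\alpha(x)$ corresponds to $\zeta=\xi+tu(\xi)$ with $t=H/(H/T+2\alpha)\in[0,T)$.

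If $H(\xi)=0$, then (2) is trivial. Otherwise the directional derivatives of $u$ are orthogonal to $u$, and the left side of (2) equals
$$t^2\Big[\Big(1-\frac t{2T}\Big)\langle\nabla H,u\rangle+\frac H{2T}\Big],$$
which is nonpositive by (4).

Since $\nabla_y\Psi=(H(\xi)[u(\xi)-(\zeta-\xi)/T],\,0)$, assumption (3) holds whenever
$$L\ge2\Big[\operatorname{Lip}(H)\frac{\operatorname{diam}K}T+\Big(\operatorname{Lip}(u)+\frac1T\Big)\max H\Big],\tag{5}$$
where the Lipschitz constants and the maximum are taken on $K$.

## 3 Descent method

We recall the method of [17], with regularization parameters $L,\mu L,\mu^2L,\dots$

**Algorithm 1**

0. (Initialization) Fix $\eta,\gamma,\mu\in(0,1)$ and $\beta\in(0,\eta)$. Take $x\in X$ and $\alpha=L$.
1. (Direction) Compute $d=d^\alpha(x)$. If $\psi_\alpha(x)=0$, stop.
2. (Parameter update) If $\frac\alpha2\|d\|^2\ge(1-\eta)\psi_\alpha(x)$, replace $\alpha$ by $\mu\alpha$ and go to step 1.
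3. (Line search) Find the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with $\psi_\alpha(x+td)\le(1-\beta t)\psi_\alpha(x)$. Replace $x$ by $x+td$ and go to step 1.

**Theorem 3.1.** *If (2) and (3) hold, Algorithm 1 reaches a point with $\psi(x)\le\varepsilon$ within $O(\kappa^2)$ line searches and $O(\kappa^2\ln\kappa)$ calls. The constants depend only on $\eta,\beta,\gamma,\mu$.*

**Proof.** We follow the algorithm while $\psi(x)>\varepsilon$. Whenever step 2 reduces $\alpha$, Lemma 2.1(c) gives $\varepsilon<\alpha D^2/(1-\eta)$. Thus $\alpha$ stays above $\underline\alpha=\mu(1-\eta)\varepsilon/D^2$ and is reduced $O(\ln\kappa)$ times.

Put $\Gamma=\alpha\psi_\alpha(x)/(LD)^2$. By Lemma 2.1(c), step 2 does not increase $\Gamma$, and
$$1\ge\Gamma\ge\frac{\underline\alpha\,\psi_{\underline\alpha}(x)}{(LD)^2}\ge\frac{\mu(1-\eta)}{2\kappa^2}.\tag{6}$$

Consider a line search, and write $x_s=x+sd$ and $d_s=d^\alpha(x_s)$ for $s\in[0,1]$. The vector $d-d_s$ is parallel to the affine hull of $X$ and has norm at most $3LDs/\alpha$. Lemma 2.1 and the failure of the test in step 2 give
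$$\frac{d}{ds}\psi_\alpha(x_s)\le-\psi_\alpha(x_s)+\frac\alpha2\|d_s\|^2+\frac{9L^2D^2s}\alpha\le-\eta\psi_\alpha(x)+\frac{15L^2D^2s}\alpha.$$
Integrating, we see that every $t\le(\eta-\beta)\Gamma/8$ passes the test in step 3. The accepted step is therefore at least $\gamma(\eta-\beta)\Gamma/8$, and by (6) it is found in $O(\ln\kappa)$ trials. It increases $1/\Gamma$ by at least $\beta\gamma(\eta-\beta)/8$. By (6), this can happen only $O(\kappa^2)$ times. □

## 4 Lower bound for deterministic methods

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $m\ge2$ be a power of two and let $L,D>0$. There is a compact convex set $X\subset\mathbb R^{24m}$ of diameter $D$ such that, for every deterministic method, some two-player game on $X$ with $C^\infty$ payoffs satisfies (2), (3) and*
$$\psi(x^i)\ge\frac{c\,LD^2}{\sqrt m\,\ln^2m}$$
*at each of the first $m$ calls $x^1,\dots,x^m$. Consequently, a deterministic method that guarantees $\psi\le\varepsilon$ for all games satisfying (2) and (3) needs $\Omega(\kappa^2/\ln^4\kappa)$ calls in the worst case.*

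We use a resisting oracle [16] to build a game as in Example 2.1, with a potential that decreases at a rate $\lambda\approx m^{-1/2}$ along the field. Near the calls, the field is taken from a Hilbert space, where it need not vanish. This part plays the role of the hard Brouwer maps of [11]. Each call forces descent only on a ball of radius about $\lambda$, so it uses up about $\lambda^2$ of the potential. Lemma 4.1 makes this accounting precise.

The main difficulty is that announced values cannot be revised when later calls require more descent. Lemma 4.2 supplies that descent through a slow drift in directions that the method has not yet seen. Finally, as in [12, 19], we hide the way to the solutions in a direction orthogonal to all calls, and make the derivatives at the calls uninformative.

We write $f'(x;d)=\limsup_{t\downarrow0}[f(x+td)-f(x)]/t$, and $\operatorname{med}$ for the median of three numbers. The letter $C$ denotes absolute constants.

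By [1], the unit sphere of an infinite-dimensional normed space is a Lipschitz retract of its unit ball. In $\ell_2$ we compose such a retraction with the projection onto the ball. This gives a map $R:\ell_2\to\ell_2$, with an absolute Lipschitz constant $A\ge1$, such that
$$\|R(p)\|=1\ \text{ for all }p,\qquad R(p)=p/\|p\|\ \text{ for }\|p\|\ge1.$$
Set
$$r=\frac1{40A\sqrt m},\qquad\lambda=\frac r{\ln(4m)},\qquad\delta=32Ar\le1,\qquad\Lambda=1+\log_2m.$$
On $\mathcal H=\ell_2\times\ell_2$ consider the $A$-Lipschitz field
$$B(p,q)=-(R(p),\delta R(q)).$$
Its two speeds prevent both quick and slow returns to a small ball. Given $\omega^1,\dots,\omega^m\in\mathcal H$, put
$$b_i(\omega)=e^{-\|\omega-\omega^i\|/\lambda},\qquad\chi_j=1-\prod_{i\le j}(1-b_i),$$
so that $0=\chi_0\le\chi_1\le\dots\le\chi_m\le1$.

**Lemma 4.1.** *There are $1$-Lipschitz functions on $\mathcal H$ with*
$$-1\le f_m^-\le\dots\le f_0^-=0=f_0^+\le\dots\le f_m^+\le1,$$
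*such that $f_j^\pm$ do not depend on $\omega^{j+1},\dots,\omega^m$ and*
$$(f_j^\pm)'(\omega;B(\omega))\le\lambda(2-4\chi_j(\omega))\qquad\forall\,\omega\in\mathcal H.\tag{7}$$

**Proof.** We use a least-action construction, in the spirit of the Lipschitz Lyapunov functions of [7]. For a piecewise $C^1$ path $\pi:[0,S]\to\mathcal H$, with $S\ge0$, define
$$E(\pi)=\int_0^S\|\dot\pi-B(\pi)\|\,dt,\qquad c_j(\pi)=E(\pi)+\lambda\int_0^S(2-4\chi_j(\pi))\,dt.$$
Let $f_j^-(\omega)$ be the infimum of $c_j$ over paths ending at $\omega$. Let $-f_j^+(\omega)$ be its infimum over paths starting at $\omega$.

Suppose for now that $c_m\ge-1$ on all paths. Since $c_0\ge0$ and $c_j$ decreases with $j$, the chain of inequalities follows. Concatenation gives $f_j^\pm(\pi(S))-f_j^\pm(\pi(0))\le c_j(\pi)$. Segments traversed in vanishing time then give the Lipschitz bound, and the paths $t\mapsto\omega+tB(\omega)$ give (7).

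It remains to prove $c_m\ge-1$. Let $U$ be the union of the closed balls of radius $r$ around the points $\omega^i$. Outside $U$ we have $\chi_m\le\sum_ib_i\le1/4$. If $S_U$ is the time that a path spends in $U$, it follows that
$$c_m\ge E+\lambda S-3\lambda S_U.\tag{8}$$

First consider a path with $E\le E_0=1/(4A)$ and $S\le S_0=1/(4A\delta)$. Suppose that it lies in the same ball at times $t$ and $t+l$, and let $e$ be the contribution of $[t,t+l]$ to $E$. Look at the component of the path in which $B$ has speed $a\in\{1,\delta\}$, and suppose that $al\le1/(4A)$. On $[t,t+l]$ this component moves by at most $al+e\le1/(2A)$, so $R$ stays within $1/2$ of its initial value. Its displacement is therefore at least $al/2-e$, and hence
$$al\le4r+2e.$$
If $l\le1/(4A)$, we use this with $a=1$. Otherwise we use it with $a=\delta$, noting that $4r=\delta/(8A)<\delta l/2$. In both cases,
$$l\le4r+4e/\delta.$$

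Take the first time in $U$, a ball containing the path at that time, and the last time in that ball. Repeat with the infimum of the later times in $U$ and the remaining balls. This covers the times spent in $U$ by at most $m$ intervals of the above kind, with disjoint interiors. Hence $S_U\le4mr+4E/\delta$. Since $12\lambda/\delta\le1/2$ and $12mr\le S_0$, (8) yields
$$c_m\ge E/2+\lambda(S-S_0).$$
Because $\lambda S_0\le E_0/2\le1$, this bound is at least $-1$, and it is nonnegative if $S=S_0$ or $E=E_0$.

An arbitrary path splits into finitely many such pieces, all but the last having $S=S_0$ or $E=E_0$. Summing their costs proves the claim. □

The next ingredient is the classical dyadic factorization of the triangular matrix of ones, known for instance from continual counting [6]. The set $\{1,\dots,m\}$ has $2m-1$ dyadic intervals, and each index belongs to $\Lambda$ of them. Let $e_I\in\mathbb R^{3m}$ be orthonormal vectors indexed by these intervals. For $0\le j\le m$, fix a partition $\mathcal P_j$ of $\{j+1,\dots,m\}$ into at most $\Lambda$ dyadic intervals, and put
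$$w_i=\Lambda^{-1/2}\sum_{I\ni i}e_I,\qquad a_j=4\Lambda^{1/2}\sum_{I\in\mathcal P_j}e_I.$$
Then $\|w_i\|=1$, $\|a_j\|\le4\Lambda$ and $a_m=0$. Moreover, $\langle a_j,w_i\rangle$ equals $4$ if $i>j$ and $0$ otherwise.

For $\omega\in\mathcal H$ and $z\in\mathbb R^{3m}$ define
$$w(\omega)=\sum_{i=1}^m(\chi_i(\omega)-\chi_{i-1}(\omega))\,w_i,$$
$$h_0=0,\qquad h_j(\omega,z)=\operatorname{med}\{f_j^-(\omega),\ h_{j-1}(\omega,z)-\langle a_{j-1}-a_j,z\rangle,\ f_j^+(\omega)\},\qquad h=h_m.$$

**Lemma 4.2.** *We have $\|w\|\le1$ and $|h|\le1$. The map $w$ is $(2/\lambda)$-Lipschitz and $h$ is $5\Lambda$-Lipschitz. For all $\omega,e\in\mathcal H$ and $z\in\mathbb R^{3m}$,*
$$h'\big((\omega,z);(B(\omega)+e,\ \lambda(w(\omega)-\lambda z))\big)\le-\lambda+\|e\|+4\min_i\|\omega-\omega^i\|.\tag{9}$$

**Proof.** The first two bounds are immediate. Write $w=\sum_ib_i\prod_{l<i}(1-b_l)\,w_i$. Its partial derivative with respect to $b_i$ is
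$$\prod_{l<i}(1-b_l)\Big[w_i-\sum_{j>i}b_j\prod_{i<l<j}(1-b_l)\,w_j\Big],$$
and the bracket has norm at most $2$. Along a line traversed at unit speed, $|\dot b_i|\le b_i/\lambda$ almost everywhere. Hence $\|\dot w\|\le2\chi_m/\lambda\le2/\lambda$.

By induction, $h_j-\langle a_j,z\rangle$ is built by maxima and minima from the functions $f_i^\pm(\omega)-\langle a_i,z\rangle$ with $i\le j$. Since $a_m=0$, the same holds for $h$, which gives its Lipschitz constant.

It also suffices to check (9) for each function $f_j^\pm-\langle a_j,\cdot\rangle$ that equals $h$ at $(\omega,z)$. For such a function, $|\langle a_j,z\rangle|\le2$. Using (7) and $\langle a_j,w\rangle=4(\chi_m-\chi_j)$, we bound its derivative by
$$\lambda(2-4\chi_j)+\|e\|-4\lambda(\chi_m-\chi_j)+2\lambda^2\le-\lambda+\|e\|+4\lambda(1-\chi_m).$$
Finally, $1-\chi_m\le1-b_i\le\|\omega-\omega^i\|/\lambda$ for every $i$. □

**Proof of Theorem 4.1.** Condition (2) is invariant under dilations and under multiplication of the payoffs by a positive constant. It therefore suffices to treat one pair $(L,D)$ for each $m$. We use Example 2.1 with
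$$K=\{\xi=(p,q,z,s)\in(\mathbb R^{3m})^4:\ \|p\|,\|q\|,\|z\|,\|s\|\le1/\lambda\},\qquad T=\frac1{6\lambda}.$$
Let $\varphi(t)=\exp(36t-1/(t+2))$ for $t>-2$, and $\varphi(t)=0$ otherwise. This function is smooth and satisfies $\varphi'\ge36\varphi$. Fix a smooth $C$-Lipschitz map $\mathcal N$ of $\mathbb R^{12m}$ into its unit ball with $\mathcal N(a)=a/\|a\|$ for $\|a\|\ge1/4$.

*Step 1: the answers.* We gradually define two linear isometries $J_1,J_2$ from subspaces of $\mathbb R^{3m}$ into $\ell_2$, and write $J(p,q)=(J_1p,J_2q)$. Let the $i$-th call be $x^i=(\xi^i,\xi^i)$, with $\xi^i=(p^i,q^i,z^i,s^i)$. We make the following choices.

- Extend $J_1,J_2$ so that $\omega^i=J(p^i,q^i)$ is defined.
- Extend them again so that $B(\omega^i)$ lies in the range of $J$.
- Choose the vectors $e_I$ with $\min I=i$, orthogonal to each other, to those chosen earlier, and to $z^1,\dots,z^i$.

Each domain grows by at most two dimensions per call, and there are $2m-1$ vectors $e_I$. Thus $3m$ dimensions suffice.

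We claim that
$$\bar g_i=h(\omega^i,z^i),\qquad V_i=\big(J^*B(\omega^i),\ \lambda(w(\omega^i)-\lambda z^i),\ 0\big)$$
do not depend on later calls or choices. Indeed, $J^*B(\omega^i)$ is the preimage of $B(\omega^i)$ under $J$. Since $\chi_j(\omega^i)=1$ for $j\ge i$, the vector $w(\omega^i)$ involves only $w_1,\dots,w_i$, which are known. All future vectors $e_I$ are orthogonal to $z^i$, so the numbers $\langle a_j,z^i\rangle$ are known, and they vanish for $j\ge i$. As the intervals $[f_j^-,f_j^+]$ grow with $j$, we get $h(\omega^i,z^i)=h_i(\omega^i,z^i)$, which is known as well.

We answer the call as if, near $\xi^i$,
$$H(\xi)=\varphi(g_i(\xi)),\qquad u(\xi)=\mathcal N\big(V_i-2\lambda(\xi-\xi^i)\big),\tag{10}$$
where $g_i(\xi)=\bar g_i-\lambda\langle V_i,\xi-\xi^i\rangle$. Note that $\|V_i\|\ge\|B(\omega^i)\|\ge1$.

After $m$ calls, extend $J_1,J_2$ to $\mathbb R^{3m}$ and choose a unit vector $v$ orthogonal to $s^1,\dots,s^m$. It remains to find $H$ and $u$ satisfying (4) and (10).

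*Step 2: a Lipschitz field and potential.* For $\xi\in\mathbb R^{12m}$ write
$$\omega=J(p,q),\qquad\tau=\langle v,s\rangle,\qquad\Delta=\min_i\|\xi-\xi^i\|,\qquad\sigma=\min\{1,4A\Delta\},$$
and define
$$V(\xi)=\big((1-\sigma)J^*B(\omega),\ (1-\sigma)\lambda(w(\omega)-\lambda z),\ \sigma(v-\lambda s)\big),$$
$$g(\xi)=h(\omega,z)-\lambda\tau-4\max\{\tau,-1\}.$$
Then $V(\xi^i)=V_i$ and $g(\xi^i)=\bar g_i$. The function $g$ is $C\Lambda$-Lipschitz, $g\le6$ on $K$, and $g\le-3$ when $\tau\ge1$. On $K$, the field $V$ is $C$-Lipschitz and $\|V\|\le2$.

Each $B(\omega^i)$ lies in the range of $J$, so
$$\|JJ^*B(\omega)-B(\omega)\|\le A\Delta.\tag{11}$$
In particular, $\|J^*B(\omega)\|\ge3/4$ when $\sigma<1$. Also $\|v-\lambda s\|\ge1-\lambda\tau$. Hence, on $K'=K\cap\{\tau\le1\}$,
$$\|V\|^2\ge\tfrac14\big((1-\sigma)^2+\sigma^2\big)\ge\tfrac18.$$

The map $G(\xi)=\xi+V(\xi)/(2\lambda)$ sends $K$ into $K$. Its $z$-component is a convex combination of $z$ and $w/\lambda$, and its $s$-component is a convex combination of $s$ and $v/\lambda$. The component $p$ moves by at most $1/(2\lambda)$, in the direction $-p$ if $\|p\|\ge1$, so it remains in its ball. The same holds for $q$.

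We claim that
$$g'(\xi;V(\xi))\le-\lambda\qquad\text{for all }\xi\in\mathbb R^{12m}\text{ with }\tau\le2.\tag{12}$$
The derivative of $\tau$ along $V$ is $\sigma(1-\lambda\tau)\ge\sigma/2$.

- If $\sigma<1$, then $|\tau|\le\Delta\le\sigma/4$. By (9) and (11),
$$g'(\xi;V)\le(1-\sigma)\big(-\lambda+(A+4)\Delta\big)-2\sigma\le-\lambda+\big(\lambda+\tfrac54-2\big)\sigma\le-\lambda.$$
- If $\sigma=1$, only $s$ moves. The derivative is $-\lambda(1-\lambda\tau)\le-\lambda$ for $\tau<-1$, and it is at most $-2$ for $-1\le\tau\le2$.

*Step 3: smoothing.* Around the distinct points $\xi^i$ take disjoint balls $U_i$ of radius at most $1$, so small that $\|V\|\le3$ and $\langle V_i,V\rangle\ge3/4$ on $U_i$. On $U_i$, replace $g$ by
$$\operatorname{med}\{g-\zeta_i,\ g_i,\ g+\zeta_i\},\qquad\zeta_i=\tfrac\lambda{12}\operatorname{dist}(\cdot,\partial U_i).$$
The new function is $C\Lambda$-Lipschitz and equals $g_i$ near $\xi^i$. By (12), each entry of the median has derivative at most $-3\lambda/4$ along $V$. Thus the new function has this property almost everywhere on $\{\tau<2\}$.

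Convolve it with a nonnegative even mollifier of small support. Since $V$ is uniformly continuous on compact sets, we obtain a smooth $C\Lambda$-Lipschitz function $\tilde g$ with
$$|\tilde g-g|\le1,\qquad\tilde g=g_i\text{ near }\xi^i,\qquad\langle\nabla\tilde g,V\rangle\le-2\lambda/3\ \text{ on }K'.$$

Next let $\Theta$ be the radial $2$-Lipschitz map that collapses a tiny ball around each $\xi^i$ to its center and is the identity outside the balls of twice that radius. Let $P_K$ be the projection onto $K$. Mollify $G\circ P_K\circ\Theta$ at a still smaller scale, to obtain a smooth map $\tilde G$ with values in $K$. Put $\tilde V(\xi)=2\lambda(\tilde G(\xi)-\xi)$.

This field is $C$-Lipschitz and equals $V_i-2\lambda(\xi-\xi^i)$ near $\xi^i$. It tends to $V$ uniformly on $K$ as the scales shrink. We may therefore assume that
$$\tfrac13\le\|\tilde V\|\le3,\qquad\langle\nabla\tilde g,\tilde V\rangle\le-\lambda/2\qquad\text{on }K'.$$

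*Step 4: the game.* Put $H=\varphi\circ\tilde g$ and $u=\mathcal N\circ\tilde V$. They satisfy (10), so on the corresponding game the method makes exactly the calls $x^1,\dots,x^m$.

Let $\xi\in K$ and $H(\xi)>0$. Then $g(\xi)>-3$, so $\xi\in K'$. Consequently $\|u\|=1$ near $\xi$, and
$$\xi+Tu(\xi)=\xi+\frac{\tilde G(\xi)-\xi}{3\|\tilde V(\xi)\|}\in K,\qquad\langle\nabla H,u\rangle\le-36H\cdot\frac\lambda6=-\frac HT.$$
This proves (4), and hence (2).

On $K$ we have $H\le\varphi(7)$, $\operatorname{Lip}(H)\le C\Lambda$ and $\operatorname{Lip}(u)\le C$, while $\operatorname{diam}K/T=24$. By (5), assumption (3) holds with $L=C\Lambda$, independently of the method. Finally, $D=4\sqrt2/\lambda$ and $\psi(x^i)\ge T\varphi(-1)/2$. Therefore
$$\frac{\psi(x^i)}{LD^2}\ge\frac\lambda{C\Lambda}\ge\frac c{\sqrt m\,\ln^2m}.$$

For the last assertion, round the number of calls up to a power of two $m\ge2$. Success requires $\sqrt m\ln^2m\ge c\kappa$, which gives $m=\Omega(\kappa^2/\ln^4\kappa)$. □

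**Remark 4.1.** The difficulty does not come from spurious stationary points. In the hard games, $\Psi(x,\cdot)$ is strictly concave on $X$ whenever $y=y^\alpha(x)\ne x$. Together with (2), this gives $\langle\nabla_x\Psi(x,y)+\nabla_y\Psi(x,y),y-x\rangle<0$. This is the assumption of [10], under which every stationary point of $\psi_\alpha$ on $X$ is a NNE.

**Remark 4.2.** The construction uses growing dimension and the shared constraint $x_1=x_2$. It gives no uniform bound on the second derivatives of a payoff with respect to the rivals' variables alone, which (3) does not control. Theorem 4.1 therefore makes no claim for fixed dimension, for product strategy sets, or for classes with uniformly Lipschitz full gradients $\nabla\theta_i$.

## 5 Randomized method

The oracle of Section 4 places the useful part of the field between the calls. Random calls prevent this. The following method applies a randomized Runge-Kutta step [14, 18] to the best response dynamics, in a form that keeps all points feasible.

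**Algorithm 2**

0. (Initialization) Take $x^0\in X$, set $k=0$, and put
$$\alpha=\frac\varepsilon{3D^2},\quad\rho=6\kappa,\quad M=\lceil50\kappa^{2/3}\rceil,\quad Q=\lceil\rho\ln(3\kappa)\rceil,\quad t=\frac1{\rho M}.$$
1. (Random prediction) Draw $s_k$ uniformly from $[0,t]$, independently of the past. Set $z^k=(1-s_k)x^k+s_k\,y^\alpha(x^k)$.
2. (Relaxation) Set $x^{k+1}=(1-t)x^k+t\,y^\alpha(z^k)$ and increase $k$ by one.
3. (Stopping criterion) If $k=QM$, return $x^k$. Otherwise go to step 1.

**Theorem 5.1.** *If (2) and (3) hold, Algorithm 2 makes $O(\kappa^{5/3}\ln\kappa)$ calls and $\mathbb E\,\psi(x^{QM})\le\varepsilon$.*

**Proof.** The number of calls is $O(QM)$, as claimed. By Lemma 2.1(b), $y^\alpha$ is $\rho$-Lipschitz. The flow $\Phi_\sigma$ of $\dot x=y^\alpha(x)-x$ leaves $X$ invariant, has speed at most $D$, and is $e^{\rho\sigma}$-Lipschitz in $x$. By Lemma 2.1(a), the function $W=\psi_\alpha-\alpha D^2/2$ satisfies
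$$W(\Phi_\sigma(x))\le e^{-\sigma}W(x).\tag{13}$$

Put $\tau=-\ln(1-t)\in[t,2t]$ and $\sigma(s)=\ln(1+s/(1-t))$. Variation of constants gives
$$\Phi_\tau(x)=(1-t)x+\int_0^ty^\alpha(\Phi_{\sigma(s)}(x))\,ds.$$
For $0\le s\le t$ we have $s\le\sigma(s)\le s+2t^2$. Since $\rho\ge12$,
$$\|\Phi_{\sigma(s)}(x)-x-sd^\alpha(x)\|\le2Dt^2+\tfrac12(\rho+1)Dt^2\le\rho Dt^2.$$
Let $a=\rho t=1/M$, and let $\mathbb E_k$ denote expectation given $s_0,\dots,s_{k-1}$. The last two displays bound the bias of a step, and the Lipschitz property of $y^\alpha$ bounds its fluctuation:
$$\|\mathbb E_kx^{k+1}-\Phi_\tau(x^k)\|\le a^2tD,\qquad\|x^{k+1}-\mathbb E_kx^{k+1}\|\le atD.$$

Consider a block of $M$ steps starting at index $k_0$, and put $e_l=\|x^{k_0+l}-\Phi_{l\tau}(x^{k_0})\|$. Separating mean and variance, and using $(b+b')^2\le(1+a)b^2+(1+1/a)b'^2$, we obtain
$$\mathbb E_{k_0+l}\,e_{l+1}^2\le(e^{2a}e_l+a^2tD)^2+a^2t^2D^2\le e^{5a}e_l^2+2a^2t^2D^2.$$
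Since $e_0=0$, it follows that $\mathbb E\,e_M^2\le2e^5at^2D^2$. Hence $\mathbb E\,e_M\le18DM^{-3/2}/\rho$.

The function $W$ is $3LD$-Lipschitz, so (13) gives
$$\mathbb E\,W(x^{k_0+M})\le e^{-M\tau}\,\mathbb E\,W(x^{k_0})+54LD^2M^{-3/2}/\rho.$$
Here $M\tau\ge1/\rho$, so $1-e^{-M\tau}\ge1/(2\rho)$. Iterating over the $Q$ blocks and using $W(x^0)\le LD^2$, we get
$$\mathbb E\,W(x^{QM})\le e^{-Q/\rho}LD^2+108LD^2M^{-3/2}\le2\varepsilon/3.$$
By Lemma 2.1(c), $\psi\le W+\alpha D^2=W+\varepsilon/3$, which completes the proof. □

**Remark 5.1.** Theorems 3.1 and 4.1 determine the deterministic exponent, and Theorem 5.1 shows that the randomized one is strictly smaller. We do not know whether $5/3$ is optimal.
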